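# When Does Imitating the Winner Lead to Equilibrium? A Dichotomy for Poisson Winner-takes-all Contests

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze imitation of winners in contests with one prize, finitely many costless actions, a Poisson number of players and a random ranking of entries. The best entry wins, except that duplicated entries may be disqualified, with a probability that weakly increases in the number of copies. Players learn by global cumulative imitation, with a linear choice rule and no similarity weighting. One inequality divides the disqualification rules into two classes. If it holds, imitation converges almost surely to a Nash equilibrium in every such contest. If it fails, the population size, the action set and the distribution of rankings can be chosen so that aggregate play approximates any prescribed smooth replicator dynamic. There is then also a contest with a unique equilibrium in which imitation almost surely does not converge. The rule of the lowest unique positive integer game, which disqualifies all duplicates, belongs to the second class.

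*JEL codes:* C72, C73, D83.

*Key words:* Learning, imitation, contests, Poisson games, stable games, replicator dynamic, stochastic approximation, lowest unique positive integer game.

## 1. Introduction

In many competitions only the winning entry becomes public. Later entrants know which design, forecast or product succeeded, but they know little about the entries that lost or about how entries were compared. It is natural for them to copy past winners. Whether equilibrium is a good long-run prediction in these settings depends on where such copying leads.

Mohlin, Östling & Wang (2020) formalize this behavior as *global cumulative imitation (GCI)*. They show that a similarity-weighted version describes play in several *winner-takes-all (WTA)* games, above all the *lowest unique positive integer (LUPI)* game. Their theory for the unweighted version gives a conditional result. In LUPI, and in a variant that ranks the numbers in another fixed order, a slightly perturbed process can only converge to a point near equilibrium. Convergence itself is supported by simulations. They relate LUPI to races for new products and ideas, where an entry must be both good and original, and they ask how far the learning model extends.

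In an actual race, entrants do not know in advance how their entries will be ranked. We therefore study WTA contests with an arbitrary random ranking. The importance of originality is described by a *duplication rule*, which gives the probability that an entry shared by several players is allowed to stand. Forecasting and location contests admit every duplicate, whereas LUPI admits none. As in the theoretical analysis of Mohlin et al., the number of players is Poisson, choice probabilities are proportional to attractions, and there is no similarity weighting.

We classify all duplication rules. Let $f(x)$ be the probability that an entry is submitted and allowed to stand when the expected number of players submitting it is $x$. We call the rule *mild* if
$$-xf'(x)\le f(x)\sqrt{1-f(x)}\qquad\text{for all }x>0,$$
and *harsh* otherwise. Under a mild rule, GCI converges almost surely to equilibrium, whatever the expected number of players, the number of actions and the distribution of rankings. Under a harsh rule, every smooth replicator dynamic is approximated by aggregate play in some contest. Such contests can have arbitrarily many equilibria, or a single equilibrium to which play almost surely does not converge. For the LUPI rule, these are ordinary LUPI games, with many players and numbers, in which the order of the numbers is drawn after players have chosen.

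The reason for the division is that a crowded action can amplify disturbances. When the actions ranked above it become more popular, it wins less often and loses some of its imitators. It is then disqualified less often, so it obstructs the actions below it more. A rule is harsh exactly when this amplification is strong enough to be accumulated along a chain of actions.

Our convergence result is related to Laslier & Laslier (2017), who study urns that reinforce the winner among two or three alternatives sampled from a tournament. We adapt their logarithmic martingale argument (see also Beggs, 2005). Its input here is an inequality showing that mild contests are stable games in the sense of Hofbauer & Sandholm (2009). The closest precedent for that property is Bayraktar & Zhang (2016, Remark 3.4), who obtain it for rewards that are convex in rank when ties have probability zero. Duplication plays no role in their setting. Östling et al. (2011) prove uniqueness of equilibrium in Poisson LUPI, and Pigolotti et al. (2012) study its replicator dynamic numerically.

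The result for harsh rules is in the tradition of Smale (1976), who showed that systems of competing species can have arbitrary dynamics. Andrade et al. (2021) approximately embed arbitrary flows in the replicator dynamics of matrix games. They are free to choose the payoff matrix. Here the prize and the rule are fixed, and the approximation must hold for the stochastic learning process from all initial attractions.

Section 2 defines the contests and the learning process. Sections 3 and 4 treat mild and harsh rules, and Section 5 concludes. All proofs are in the two appendices.

## 2. Theoretical Framework

### *2.1. WTA Contests*

The number of players is Poisson distributed with mean $n>0$. Each player chooses an action in $S=\{1,\dots,K\}$, and $\Delta$ denotes the set of mixed strategies. A *duplication rule* is a sequence
$$1=\alpha_1\ge\alpha_2\ge\dots\ge0 .$$
After actions are chosen, a *contest* determines the winner in three steps.

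1. A state $\omega$ is drawn from an arbitrary distribution. Given $\omega$, each player who chose $k$ independently receives rank $j\in\{1,\dots,L\}$ with probability $Q_{kj}(\omega)$.
2. Each rank held by $m\ge1$ players is *admitted* with probability $\alpha_m$, independently across ranks.
3. A uniformly drawn holder of the lowest admitted rank earns 1, and everyone else earns 0. If no rank is admitted, nobody wins.

A contest is *shuffled* if every $Q(\omega)$ is a permutation matrix, so that nature only draws an order of the actions. LUPI is the shuffled contest with a fixed order and $\alpha_2=0$. A forecasting or location contest has $\alpha_m=1$ for all $m$, and ranks actions by their distance from a random target. General matrices $Q$ also allow individual luck.

Define
$$f(x)=e^{-x}\sum_{m\ge1}\alpha_m\frac{x^m}{m!},\qquad \ell(x)=\frac{f(x)}{x},\qquad \varepsilon(x)=\frac{xf'(x)}{f(x)},$$
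with $\ell(0)=1$. Suppose that the population plays $p\in\Delta$. Given $\omega$, the numbers of players at the different ranks are independent Poisson variables with means $x_j=n\sum_kp_kQ_{kj}(\omega)$. Each player faces this same distribution of opponents (Myerson, 1998), so a player with rank $j$ wins with probability
$$v_j(x)=\ell(x_j)\prod_{i<j}\bigl(1-f(x_i)\bigr).$$
It is convenient to multiply expected payoffs by $n$ and write
$$u_k(p)=n\,\mathbb E\sum_jQ_{kj}(\omega)v_j(x),\qquad \bar u(p)=\sum_kp_ku_k(p). \tag{1}$$
These functions are smooth and positive. The winning action is $k$ with probability $p_ku_k(p)$, and there is a winner with probability $\bar u(p)<1$. An *equilibrium* is a strategy $p$ with $u_k(p)\le\bar u(p)$ for all $k$. An equilibrium always exists (Myerson, 1998).

### *2.2. Mild and Harsh Rules*

A rule is *mild* if
$$\varepsilon(x)\ge-\sqrt{1-f(x)}\qquad\text{for all }x>0, \tag{2}$$
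and *harsh* otherwise. Under a mild rule, greater popularity may make an entry less likely to be admitted, but only at a limited rate.

**Remark 1.** *Suppose that all duplicates are admitted with the same probability, $\alpha_m=a$ for $m\ge2$. There is a threshold $a^*\in(1/7,1/5]$ such that the rule is mild if and only if $a\ge a^*$. In particular, the LUPI rule is harsh.*

### *2.3. Global Cumulative Imitation (GCI)*

The contest is played in periods $t=1,2,\dots$, with new independent draws in each period. Players share strictly positive initial attractions $A_k(1)$. Let $r_k(t)=1$ if the winner in period $t$ chose $k$, and $r_k(t)=0$ otherwise. Attractions and choices follow
$$A_k(t+1)=A_k(t)+r_k(t),\qquad p_k(t)=\frac{A_k(t)}{|A(t)|}, \tag{3}$$
where $|\cdot|$ is the sum of absolute values. Players need to observe only the winning action. We do not add a positive constant to the reinforcements.

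### *2.4. Stochastic Approximation of GCI*

We measure time by the clock $\tau_t=\sum_{s<t}1/|A(s)|$, which almost surely has order $\log t$. Write $p[\tau]=p(t)$ for $\tau_t\le\tau<\tau_{t+1}$, and define the error $\chi$ by
$$\log p_k[\tau]=\int_0^\tau\bigl(u_k(p[s])-\bar u(p[s])\bigr)\,ds+\chi_k(\tau). \tag{4}$$
With a constant error, (4) would be the replicator dynamic $\dot p_k=p_k(u_k-\bar u)$. Call a time $\tau_0$ *$\eta$-quiet* if $|\chi_k(\tau)-\chi_k(\tau_0)|\le\eta$ for all $k$ and all $\tau\ge\tau_0$.

**Proposition 1.** *In every contest, and for all positive initial attractions, the following holds.*

1. *The error $\chi(\tau)$ almost surely has a finite limit.*
2. *For every $\eta>0$ and every nonempty open $O\subset\Delta$, with positive probability there is an $\eta$-quiet time $\tau_0$ with $p[\tau_0]\in O$.*
3. *Almost surely, if $p(t)$ converges, then its limit is an equilibrium.*

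Since (4) controls logarithms, it remains informative near the boundary of the simplex.

## 3. Contests with Mild Rules

The convergence theorem rests on the following inequality.

**Proposition 2.** *If the rule is mild, then for all $x,x'\in\mathbb R_+^L$,*
$$\sum_j(x_j-x'_j)\bigl(v_j(x')-v_j(x)\bigr)\ \ge\ \sum_j(x_j+x'_j)\Bigl(\sqrt{v_j(x)}-\sqrt{v_j(x')}\Bigr)^2 . \tag{5}$$
*The right-hand side is positive unless $x=x'$.*

Thus any movement of players lowers, on average, the payoffs of the ranks they enter relative to the ranks they leave. The inequality holds in each state, so it can be averaged over any distribution of rankings.

**Proposition 3.** *Consider any contest with a mild rule.*

1. *All equilibria induce the same distribution of ranks in almost every state. If the contest is shuffled, the equilibrium is unique.*
2. *For all positive initial attractions, $p(t)$ converges almost surely to an equilibrium.*

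No genericity assumption is needed. Equilibria may lie on the boundary or form a continuum, and play still converges to a single point.

## 4. Contests with Harsh Rules

### *4.1. Arbitrary Dynamics*

Let $\Delta_d$ be the simplex on $d\ge2$ elements, and let $g:\Delta_d\to\mathbb R^d$ be a continuously differentiable payoff function. A *$\delta$-solution* for $g$ is a locally Lipschitz path $z:[0,\infty)\to\operatorname{int}\Delta_d$ such that, for all $i,i'$ and almost all $s$,
$$\left|\frac{d}{ds}\log\frac{z_i}{z_{i'}}-\bigl(g_i(z)-g_{i'}(z)\bigr)\right|\le\delta .$$
It obeys the replicator dynamic for $g$, with an error of at most $\delta$ in payoff differences.

**Proposition 4.** *Fix a harsh rule, a $C^1$ function $g:\Delta_d\to\mathbb R^d$ and $\delta>0$. There are a shuffled contest with this rule, disjoint groups of actions $S_1,\dots,S_d$ and a speed $\nu>0$ with the following properties. Write $Y_i[\tau]=\sum_{k\in S_i}p_k[\tau]$, and take any positive initial attractions.*

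1. *Almost surely there are a time $\tau_0$ and a $\delta$-solution $z$ for $g$ such that*
$$\bigl|Y[\tau_0+s/\nu]-z(s)\bigr|\le\delta\qquad\text{for all }s\ge0 .$$
2. *For every nonempty open $Z\subset\Delta_d$, with positive probability this holds with $z(0)\in Z$.*

The groups eventually contain at least a share $1-\delta$ of the population, so the result describes aggregate behavior. The replicator form is no real restriction. On a compact part of the interior, any smooth vector field $W$ tangent to the simplex is obtained by setting $g_i(y)=W_i(y)/y_i$. The target may therefore have limit cycles or chaotic attractors, and part 2 allows the approximation to start in the basin of any of them.

### *4.2. Implications for Equilibrium and Convergence*

**Proposition 5.** *Fix a harsh rule.*

1. *There are shuffled contests with arbitrarily many equilibria.*
2. *There is a shuffled contest with a unique equilibrium, which is completely mixed, such that for all positive initial attractions $p(t)$ almost surely does not converge.*

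Propositions 3 and 5 together give the classification.

**Corollary 1.** *For a duplication rule, the following are equivalent.*

1. *The rule is mild.*
2. *Every shuffled contest with this rule has a unique equilibrium.*
3. *In every shuffled contest with this rule, GCI converges with positive probability from some positive initial attractions.*
4. *In every contest with this rule, GCI converges almost surely to an equilibrium from all positive initial attractions.*

## 5. Concluding Remarks

In Poisson WTA contests, the treatment of duplicates determines whether imitation of winners is guaranteed to reach equilibrium. An organizer who lets duplicated entries stand with probability one fifth obtains this guarantee without knowing how entries will be ranked. With probability one seventh the guarantee is lost, and some contests have arbitrarily complicated dynamics. Convergence observed in LUPI therefore cannot be extrapolated to all races in which the best original entry wins.

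The negative results are existence statements. The contests we construct are large, their dynamics are slow, and they imply nothing about LUPI with a fixed order. We have not treated a fixed number of players, nonlinear choice rules or similarity weighting. It would be useful to know how small a non-convergent contest can be, since a small one could be taken to the laboratory.

## Appendix A: Additional Results and Proofs

### *An Upper Bound on the Elasticity*

**Lemma A1.** *For every rule and every $x>0$, $\varepsilon(x)<\sqrt{1-f(x)}$. In particular $\ell'(x)<0$, and $\ell$ decreases from 1 to 0.*

**Proof.** The number $\varepsilon(x)+x$ is the mean of $m\ge1$ under weights proportional to $\alpha_mx^m/m!$. Since $\alpha_m$ is nonincreasing, this is at most the mean under the weights $x^m/m!$, which is $x/(1-e^{-x})$. Hence
$$\varepsilon(x)\le\frac{x}{e^x-1}<e^{-x/2}\le\sqrt{1-f(x)},$$
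where we used $x<2\sinh(x/2)$ and $f(x)\le1-e^{-x}$. Finally, $x\ell'/\ell=\varepsilon-1<0$ and $\ell(x)\le1/x$. ■

### *Proof of Remark 1*

Here $f=a(1-e^{-x})+(1-a)xe^{-x}$ and
$$-\varepsilon(x)=\frac{x\bigl((1-a)x-1\bigr)}{a(e^x-1)+(1-a)x}.$$
For each $x$, the expression $xf'+f\sqrt{1-f}$ is continuous and concave in $a$, and it is positive at $a=1$. The mild values of $a$ therefore form an interval $[a^*,1]$.

For $a=1/7$ we have $-\varepsilon(3)=33/(e^3+17)>0.88$ and $\sqrt{1-f(3)}<0.87$, so the rule is harsh.

For $a=1/5$ we have $\max f=(1+4e^{-5/4})/5<7/16$. It thus suffices to show $-\varepsilon\le3/4$, which is equivalent to $3(e^x-1)/x+32-16x\ge0$. The left-hand side is convex. At $x=3$ its value exceeds 3 and its slope lies in $(-3,0)$, so it is positive on $(0,4]$. Its slope at $x=4$ is positive, so it stays positive. ■

### *Proof of Proposition 1*

Since $|A(t)|\le|A(1)|+t$, we have $\tau_t\to\infty$. Since $\min_\Delta\bar u>0$, we also have $|A(t)|\to\infty$ almost surely. From $0\le z-\log(1+z)\le z^2/2$ for $z\ge0$, we get
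$$\log\frac{A_k(t+1)}{A_k(t)}=\frac{u_k}{|A|}+\frac{r_k-p_ku_k}{A_k}-\vartheta\,\frac{r_k}{A_k^2},\qquad 0\le\vartheta\le\tfrac12,$$
with the right-hand side evaluated in period $t$. Each win raises $A_k$ by one, so on every path
$$\sum_{t\ge t_0}\frac{r_k(t)}{A_k(t)^2}\le\sum_{m\ge0}\frac1{(A_k(t_0)+m)^2}. \tag{A1}$$
The terms $(r_k-p_ku_k)/A_k$ are martingale differences. Their conditional variances are at most the conditional means of $r_k/A_k^2$. Given the history at $t_0$, their partial sums from $t_0$ therefore have second moments bounded by the right-hand side of (A1), and they converge almost surely.

The same argument applies to $\log|A|$, with $\sum_kr_k$ and $\bar u$ in place of $r_k$ and $u_k$. Subtracting shows that $\chi(\tau_t)$ converges. Within a period, $\chi$ varies by $O(1/|A(t)|)$. This proves part 1.

Every finite sequence of winning actions has positive probability. Some such sequence leads to $p(t_0)\in O$ with all attractions as large as we wish. The bound (A1) is then as small as we wish, and Doob's maximal inequality shows that the time $\tau_{t_0}$ is $\eta$-quiet with conditional probability close to one. This proves part 2.

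If $p(t)\to p^*$ and $u_k(p^*)>\bar u(p^*)$, then (4) and part 1 give $\log p_k\to+\infty$, which is impossible. This proves part 3. ■

### *Proof of Proposition 2*

Define $\theta(x)>0$ by $f(x)=1/\cosh^2\theta(x)$. Then $\tanh\theta=\sqrt{1-f}$ and
$$\frac{d\theta}{d\log x}=-\frac{\varepsilon(x)}{2\sqrt{1-f(x)}} .$$
By (2) and Lemma A1, this derivative lies in $[-1/2,1/2]$. For $a,b>0$ it follows that
$$\frac{1-\sqrt{(1-f(a))(1-f(b))}}{\sqrt{f(a)f(b)}}=\cosh\bigl(\theta(a)-\theta(b)\bigr)\le\cosh\Bigl(\tfrac12\log\tfrac ab\Bigr)=\frac{a+b}{2\sqrt{ab}} .$$
By continuity, for all $a,b\ge0$,
$$1-\sqrt{(1-f(a))(1-f(b))}\le\frac{a+b}{2}\sqrt{\ell(a)\ell(b)}. \tag{A2}$$

We now telescope, as in the usual calculation of a Hellinger distance from hazard rates. Put $P_j=\prod_{i<j}(1-f(x_i))$ and $v_j=v_j(x)$, and define $P'_j$ and $v'_j$ from $x'$. Apply (A2) to $(x_j,x'_j)$, multiply by $2\sqrt{P_jP'_j}$ and sum over $j$:
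$$\sum_j(x_j+x'_j)\sqrt{v_jv'_j}\ \ge\ 2-2\sqrt{P_{L+1}P'_{L+1}}\ \ge\ (1-P_{L+1})+(1-P'_{L+1})=x\cdot v+x'\cdot v' .$$
The right-hand side of (5) is therefore at most
$$(x+x')\cdot(v+v')-2x\cdot v-2x'\cdot v'=(x-x')\cdot(v'-v).$$
If $j$ is the first index with $x_j\ne x'_j$, then $P_j=P'_j>0$ and $\ell(x_j)\ne\ell(x'_j)$. The $j$th term on the right of (5) is then positive. ■

### *Proof of Proposition 3*

Let $p^*$ be an equilibrium, and define
$$\Gamma(p)=p^*\cdot u(p)-\bar u(p)=(p^*-p)\cdot u(p^*)+(p-p^*)\cdot\bigl(u(p^*)-u(p)\bigr).$$
The first term is nonnegative because $p^*$ is an equilibrium. By (1), the second is the expectation of the left-hand side of (5) at $x=nQ^\top p$ and $x'=nQ^\top p^*$. Hence $\Gamma\ge0$, and $\Gamma(p)=0$ implies $Q^\top p=Q^\top p^*$ almost surely. In that case $u(p)=u(p^*)$ and $\bar u(p)=\bar u(p^*)$, so $p$ is an equilibrium. Conversely, every equilibrium $p$ has $\Gamma(p)\le0$. This proves part 1.

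For part 2, fix a path on which $\chi$ converges. By (4), the relative entropy
$$V(\tau)=\sum_{k:\,p^*_k>0}p^*_k\log\frac{p^*_k}{p_k[\tau]}$$
equals a constant minus $\int_0^\tau\Gamma(p[s])\,ds+p^*\cdot\chi(\tau)$. Since $V\ge0$ and $\Gamma\ge0$, the integral is bounded and $V$ converges. On the fixed path this holds for every equilibrium $p^*$.

Because the integral is bounded, some limit point $p^\infty$ of the path has $\Gamma(p^\infty)=0$, and is thus an equilibrium. Now take $p^*=p^\infty$. The corresponding $V$ converges, and it tends to zero along a subsequence. Hence $p(t)\to p^\infty$. ■

## Appendix B: A Family of Shuffled Contests

Throughout this appendix the rule is harsh, and $g$ and $\delta$ are given. Only payoff differences matter, so we use the seminorm $\|g\|=\max_{i,i'}\|g_i-g_{i'}\|_{C^1}$. We write $\mathbf 1$ for the vector of ones.

### *Amplification*

Choose $\xi>0$ at which (2) fails. It fails on an open set, on which $f'<0$, so we may assume that $\sigma=1-f(\xi)$ is rational. For $q>1$, let $X(q)>0$ solve $q\,\ell(X(q))=1$. By Lemma A1, $X$ is well defined and analytic. Put
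$$q^*=\frac1{\ell(\xi)},\qquad T(q)=\frac{q\,\bigl(1-f(X(q))\bigr)}{\sigma}=\frac{q-X(q)}{\sigma}.$$
In the contest below, $q$ measures how often an action is reached, $X(q)$ is the number of players it attracts, and $T(q)$ measures how often the next action is reached.

We have $T(q^*)=q^*$. With $\varepsilon=\varepsilon(\xi)<-\sqrt\sigma$, we also have $X'(q^*)=(1-\sigma)/(1-\varepsilon)$. Therefore
$$\kappa:=T'(q^*)=\frac{\sigma-\varepsilon}{\sigma(1-\varepsilon)}>0,\qquad \sigma\kappa^2-1=\frac{(1-\sigma)(\varepsilon^2-\sigma)}{\sigma(1-\varepsilon)^2}>0. \tag{B1}$$
In particular $\kappa>1$.

**Lemma B1.** *There are $\rho>0$ and a real analytic, non-polynomial function $\Phi$ on a neighborhood of $[0,\rho]$ with the following properties. For $z\in[0,\rho]$ and $0\le j\le J$, the iterates $T^j(q^*e^{-z/\kappa^J})$ are defined and exceed 1. Moreover, $\Phi_J(z):=T^J(q^*e^{-z/\kappa^J})$ converges to $\Phi$ in $C^1[0,\rho]$ as $J\to\infty$.*

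**Proof.** By Koenigs' theorem, a holomorphic map is holomorphically conjugate to its linear part near a fixed point whose multiplier has modulus other than 0 or 1 (Milnor, 2006, Theorem 8.2). So there is a holomorphic $\Phi$ near 0 with
$$\Phi(0)=q^*,\qquad \Phi'(0)=-q^*,\qquad T(\Phi(z))=\Phi(\kappa z).$$
Since $\Phi^{-1}(q^*e^{-z})=z+O(z^2)$, on a small complex disc independent of $J$ we have
$$T^j(q^*e^{-z/\kappa^J})=\Phi\bigl(\kappa^{j-J}z+O(\kappa^{j-2J}z^2)\bigr),\qquad 0\le j\le J.$$
These values stay close to $q^*>1$, and they are real for real $z$. For $j=J$ they converge uniformly to $\Phi(z)$, so the derivatives converge on a smaller disc.

Suppose that $\Phi$ is a polynomial. Near 0 we have $X(\Phi(z))=\Phi(z)-\sigma\Phi(\kappa z)$, and hence
$$\Phi(z)\,\ell\bigl(\Phi(z)-\sigma\Phi(\kappa z)\bigr)=1.$$
Since $\ell$ is entire, this identity holds on $\mathbb C$. But a nonconstant polynomial has a root, which is a contradiction. ■

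**Lemma B2.** *There are $b^1,\dots,b^G\in[0,\rho]^d$ and $c^1,\dots,c^G\in\mathbb R^d_+$ such that $\sum_hb^h$ is a multiple of $\mathbf 1$ and $\|g-\sum_hc^h\Phi(b^h\cdot y)\|<\delta/4$.*

**Proof.** We use the argument of Leshno et al. (1993). No derivative of $\Phi$ vanishes identically, so there is $b_0\in(0,\rho)$ at which $\Phi$ and all its derivatives are nonzero. Consider the closed linear span in $C^1(\Delta_d)$ of the functions $y\mapsto\Phi(b\cdot y)$ with $b\in(0,\rho)^d$. It contains their partial derivatives in $b$ of every order, since these are $C^1$ limits of difference quotients. At $b=b_0\mathbf 1$, these derivatives are nonzero multiples of all the monomials in $y$. The span is thus dense, which gives the approximation with $c^h\in\mathbb R^d$.

Adding a multiple of $\mathbf 1$ to each $c^h$ makes it nonnegative and leaves the seminorm unchanged. Finally, for each pair $(b^h,c^h)$, append the pair $(\rho\mathbf 1-b^h,0)$. ■

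### *The Contest*

The remaining parameters are chosen in the order $J,N,n,M$. Given $J$, let $N$ be a positive integer such that $N\sigma^j$ is an integer for $0\le j\le J$. Put
$$\beta^h=b^h/\kappa^J,\qquad \mu^h=c^h/J .$$

There are two kinds of actions. The *groups* $S_1,\dots,S_d$ have $M$ *members* each. In addition there are $G$ *chains*. Each chain has layers $j=0,\dots,J-1$, and layer $j$ consists of $N\sigma^j$ actions called *relays*.

For each $h$, with probability $Nq^*/n$ the order is drawn as follows. Each member of $S_i$ is independently assigned to the *front* block with probability $\beta^h_i/n$, to the *middle* block with probability $\mu^h_i/n$, and otherwise to the *back* block. Each block is ordered uniformly at random. One relay is drawn uniformly and independently from each layer of chain $h$. From best to worst, the order is
$$\text{front},\quad\text{drawn relays by layer},\quad\text{middle},\quad\text{back},\quad\text{all other relays}.$$
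With the remaining probability $1-GNq^*/n$, all members come first, in uniformly random order, followed by all relays. Relays at the end of an order are listed in a fixed way. All these probabilities are valid for large $n$.

**Lemma B3.** *If $k$ and $l$ belong to the same group and $p_k>p_l$, then $u_k(p)<u_l(p)$.*

**Proof.** Pair each order with the equally likely order in which $k$ and $l$ are swapped. Let $P$ be the product of $1-f(np_{k'})$ over the actions $k'$ before both, and let $P'\le1$ be the product over the actions between them. Summed over the pair, a player choosing $k$ wins with probability
$$P\,\ell(np_k)\bigl[1+P'(1-f(np_l))\bigr],$$
and symmetrically for $l$. It suffices to show that $\ell(x)/[1+P'(1-f(x))]$ is strictly decreasing. Its elasticity is $\varepsilon/(1-\vartheta f)-1$, where $\vartheta=P'/(1+P')\le1/2$. This is negative, because $\varepsilon<\sqrt{1-f}\le1-f/2$ by Lemma A1. ■

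### *Payoffs at Balanced States*

Call $p$ *balanced* if it is constant on each group. From now on $x$ denotes the vector with entries $x_k=np_k$ for the relays $k$. Let $Y_i$ be the total probability of $S_i$, so that $|Y|=1-|x|/n$, and let $y=Y/|Y|$. At a balanced state, all members of $S_i$ have the same payoff, which we denote by $U_i$.

Let $F_{hj}(x)$ be the average of $f(x_k)$ over layer $j$ of chain $h$, and let $\psi(z)=\int_0^1e^{-zw}dw=(1-e^{-z})/z$. Define
$$q_{hj}(Y,x)=q^*e^{-\beta^h\cdot Y}\prod_{l<j}\frac{1-F_{hl}(x)}{\sigma},\qquad 0\le j\le J,$$
$$H_i(Y,x)=N\sum_h\Bigl[q^*\beta^h_i\,\psi(\beta^h\cdot Y)+\sigma^Jq_{hJ}(Y,x)\,\mu^h_i\,\psi(\mu^h\cdot Y)\Bigr],$$
and $R=GNq^*+2$. None of these depends on $n$ or $M$.

**Lemma B4.** *Fix $J$ and $N$. For large $n$, one can choose $M=M(n)$ so that the following holds at balanced states.*

1. *If $|x|\ge R$, then $U_i\ge1+1/n$ for all $i$.*
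2. *On $|x|\le R$, for each relay $k$ in layer $j$ of chain $h$ and for all $i,i'$,*
$$u_k-\bar u=q_{hj}(y,x)\ell(x_k)-1+O(1/n), \tag{B2}$$
$$n(U_i-U_{i'})=H_i(y,x)-H_{i'}(y,x)+O(1/n). \tag{B3}$$
*The errors are $O(1/n)$ in $C^1$ as functions of $(y,x)$.*

**Proof.** Fix $n$ and let $M\to\infty$. Generate the order within each block by independent uniform keys. Condition on the type of order, and on the block and key of a focal action if it is a member. Each other member of $S_i$ then precedes the focal action independently, with some probability $w_i$. The probability that no preceding member is admitted is
$$\prod_i\bigl(1-w_if(nY_i/M)\bigr)^{M_i}\longrightarrow\exp\Bigl(-n\sum_iw_iY_i\Bigr),$$
where $M_i\in\{M-1,M\}$. Also $\ell(nY_i/M)\to1$. Both limits are uniform in $w$ and locally uniform for complex $Y$, so they hold together with first derivatives.

Integrating over the key and summing over blocks and types of order gives the limit
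$$U_i=(n-GNq^*)\,\psi(n|Y|)+\frac{H_i(Y,x)}n+N\sigma^J\sum_hq_{hJ}\,e^{-\mu^h\cdot Y}\Bigl(1-\frac{\beta^h_i+\mu^h_i}n\Bigr)\psi\bigl(n|Y|-(\beta^h+\mu^h)\cdot Y\bigr).$$
The first term comes from the orders with all members first, the second from the front and middle blocks, and the third from the back blocks. Similarly, in the limit,
$$u_k=q_{hj}(Y,x)\ell(x_k)+ne^{-n|Y|}B_k(x),\qquad \bar u=1-e^{-n|Y|}\prod_{\text{relays }l}\bigl(1-f(x_l)\bigr).$$
Here $B_k$ comes from the orders in which $k$ follows all members. It is a combination, with nonnegative weights of sum at most one, of products of $\ell(x_k)$ and factors $1-f(x_l)$. Choose $M(n)$ so that the true payoffs and $\bar u$ are within $n^{-2}$ of these limits in $C^1$.

All three terms of the limit of $U_i$ are nonnegative, and $\psi$ is decreasing. For $|x|\ge R$ and large $n$ we therefore have
$$U_i\ge(n-R+2)\,\psi(n-R)-n^{-2}\ge1+1/n .$$
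On $|x|\le R$ we have $n|Y|=n-|x|$, and $Y=y+O(1/n)$ in $C^1$. The terms containing $e^{-n|Y|}$ are exponentially small. The first term of $U_i$ does not depend on $i$. In the third term, the factor $\psi(\cdot)$ is $O(1/n)$ in $C^1$, so the part that depends on $i$ is $O(n^{-2})$. This gives (B2) and (B3). ■

### *The Reduced Game*

The equations $q_{hj}(y,x)\ell(x_k)=1$ can be solved layer by layer. By Lemma B1, they have the unique solution
$$x_k=\zeta_k(y):=X\bigl(T^j(q^*e^{-\beta^h\cdot y})\bigr)>0$$
for $k$ in layer $j$ of chain $h$. At this solution $q_{hj}=T^j(q^*e^{-\beta^h\cdot y})>1$. The sum of $\zeta_k$ over that layer is $N\sigma^jq_{hj}-N\sigma^{j+1}q_{h,j+1}$. Summing over layers and chains gives $|\zeta(y)|\le GNq^*<R$.

Put $\Lambda=N\sigma^J/J$ and $\hat g(y)=H(y,\zeta(y))/\Lambda$.

**Lemma B5.** *For large $J$, $\|\hat g-g\|<\delta/2$.*

**Proof.** Substitution gives
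$$\hat g(y)=\frac{q^*J}{(\sigma\kappa)^J}\sum_hb^h\,\psi\Bigl(\frac{b^h\cdot y}{\kappa^J}\Bigr)+\sum_hc^h\,\Phi_J(b^h\cdot y)\,\psi\Bigl(\frac{c^h\cdot y}J\Bigr).$$
In the first sum, $\psi(\cdot)=1+O(\kappa^{-J})$ in $C^1$, and $\sum_hb^h$ is a multiple of $\mathbf 1$. The seminorm of the first term is thus $O\bigl(J(\sigma\kappa^2)^{-J}\bigr)$, which tends to zero by (B1). By Lemma B1, the second term converges in $C^1$ to the approximation in Lemma B2. ■

We now fix such a $J$, together with $N$, and set $\nu=\Lambda/n$. A *near-orbit* is a locally Lipschitz path of balanced interior states, defined on a half-line, such that for all $k$ and almost all $\tau$,
$$\Bigl|\frac d{d\tau}\log p_k-\bigl(u_k(p)-\bar u(p)\bigr)\Bigr|\le n^{-2}.$$

**Lemma B6.** *For every $\theta>0$ there are $0<\theta_0\le\dots\le\theta_{J-1}=\theta$ such that, for large $n$, every near-orbit enters the set*
$$\mathcal N=\Bigl\{|x|\le R,\ \ \bigl|\log\bigl(x_k/\zeta_k(y)\bigr)\bigr|\le\theta_j\text{ for all $j$ and all relays $k$ in layer $j$}\Bigr\},$$
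*and no near-orbit leaves it.*

**Proof.** When $|x|\ge R$, Lemma B4 and $\bar u<1$ give $\frac d{d\tau}\log|Y|\ge n^{-1}-n^{-2}>0$. So the inequality $|x|\le R$ is eventually attained and then preserved. While it holds, (B3) gives $\dot y=O(1/n)$.

Let $w_k=\log(x_k/\zeta_k(y))$ for a relay $k$ in layer $j$. Suppose that $|x|\le R$ and that the inequalities for the earlier layers hold. Then $q_{hj}(y,x)=1/\ell(\zeta_k)+O(\theta_{j-1})$, where $\theta_{-1}=0$. By (B2),
$$\dot w_k=\Bigl[\frac{\ell(\zeta_ke^{w_k})}{\ell(\zeta_k)}-1\Bigr]+O(\theta_{j-1})+O(1/n).$$
The bracket has the sign opposite to $w_k$. On $|w_k|\ge\theta_j$ it is bounded away from zero, uniformly in $y$, because $\ell$ is strictly decreasing and $\zeta_k$ has compact range in $(0,\infty)$.

Choose $\theta_{J-2},\dots,\theta_0$ in this order, and then $n$, so that in each layer the errors are at most half of that bound. Then $|w_k|$ falls at a rate bounded away from zero whenever $|w_k|\ge\theta_j$. Induction over the layers proves both claims. ■

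### *Proof of Proposition 4*

By (B3), a near-orbit in $\mathcal N$ satisfies
$$\frac1\nu\frac d{d\tau}\log\frac{y_i}{y_{i'}}=\hat g_i(y)-\hat g_{i'}(y)+O(\theta)+O(1/n).$$
Take $\theta$ small and then $n$ large. By Lemma B5, the shares $y$ of any near-orbit in $\mathcal N$ form a $\delta$-solution for $g$ in the time $s=\nu\tau$, and $|Y-y|\le R/n\le\delta/2$. The contest is now fixed, and constants below may depend on it. It remains to find a near-orbit close to the learning process.

Let $\tau_0$ be $\eta$-quiet. For $\tau\ge\tau_0$, let $\tilde p(\tau)\in\Delta$ have coordinates proportional to $p_k[\tau]\,e^{\chi_k(\tau_0)-\chi_k(\tau)}$. Then $|\tilde p(\tau)-p[\tau]|=O(\eta)$. By (4), $\tilde p$ is locally Lipschitz and
$$\frac d{d\tau}\log\tilde p_k=u_k(p[\tau])-\tilde p\cdot u(p[\tau]). \tag{B4}$$

We first show that the process becomes nearly balanced. For $k,l$ in the same group, let $w=\log(\tilde p_k/\tilde p_l)$. Then
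$$\dot w=u_k(p[\tau])-u_l(p[\tau]),\qquad \bigl|w-\log(p_k[\tau]/p_l[\tau])\bigr|\le2\eta.$$
By Lemma B3, $|w|$ decreases whenever it exceeds $2\eta$. There are two cases.

- If $|w|\le2\eta$ at some time, then this remains true, and $|p_k-p_l|\le4\eta$ from then on.
- Otherwise $w$ is monotone and bounded, so $\int^\infty|u_k-u_l|\,d\tau<\infty$. In period $t$ each coordinate of $p$ moves by at most $\tau_{t+1}-\tau_t$, which tends to zero, so the integrand tends to zero. Lemma B3 and compactness then give $p_k-p_l\to0$.

Hence, from some time $\tau_1\ge\tau_0$, we have $|p_k-p_l|\le4\eta$ within every group.

Let $\bar p$ be obtained from $\tilde p$ by averaging within groups. For $\tau\ge\tau_1$ we have $|\bar p(\tau)-p[\tau]|=O(\eta)$. The logarithmic growth rate of a group is a weighted average of those of its members. So (B4) gives, for all actions $k$,
$$\frac d{d\tau}\log\bar p_k=u_k(\bar p)-\bar u(\bar p)+O(\eta).$$
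Fix $\eta$ so small that, for $\tau\ge\tau_1$, the path $\bar p$ is a near-orbit and $|\bar p(\tau)-p[\tau]|\le\delta/2$.

*Part 1.* By Proposition 1, an $\eta$-quiet time exists almost surely. By Lemma B6, $\bar p$ eventually stays in $\mathcal N$. From then on its shares $y$ are the required $\delta$-solution.

*Part 2.* Choose an interior point $y^0\in Z$. The state $(y^0,\zeta(y^0))$ satisfies the inequalities defining $\mathcal N$ strictly. Let $O\subset\Delta$ be a neighborhood of it so small that every $p\in O$ has $|\log(p_k/p_l)|\le2\eta$ within groups, and that its group average lies in $\mathcal N$ with shares in $Z$. By Proposition 1, with positive probability some $\eta$-quiet time has $p[\tau_0]\in O$. We may then take $\tau_1=\tau_0$, and $\bar p$ starts in $\mathcal N$ with shares in $Z$. ■

### *Proof of Proposition 5*

On the balanced states with $|x|\le R$, define
$$\mathcal E_n(y,x)=\Bigl(\bigl((U_i-U_d)/\nu\bigr)_{i<d},\ (u_k-\bar u)_{\text{relays }k}\Bigr).$$
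Its zeros are equilibria. By Lemma B4, it converges in $C^1$, as $n\to\infty$, to
$$\mathcal E(y,x)=\Bigl(\bigl((H_i-H_d)/\Lambda\bigr)_{i<d},\ \bigl(q_{hj}\ell(x_k)-1\bigr)_k\Bigr).$$
Write the Jacobian of $\mathcal E$ at $(y,\zeta(y))$ in blocks $D_{11},D_{12},D_{21},D_{22}$. The block $D_{22}$ is triangular, with diagonal entries $q_{hj}\ell'(\zeta_k)<0$. The Schur complement $D_{11}-D_{12}D_{22}^{-1}D_{21}$ is the Jacobian of $(\hat g_i-\hat g_d)_{i<d}$.

Thus every nondegenerate interior zero $\hat y$ of these payoff differences gives a nondegenerate zero $(\hat y,\zeta(\hat y))$ of $\mathcal E$. By the inverse function theorem, a fixed small neighborhood of this point contains exactly one zero of $\mathcal E_n$ for all large $n$, and these zeros converge to it.

*Part 1.* Take $d=2$, and let $g_1-g_2$ be a polynomial in $y_1$ with any desired number of simple zeros in $(0,1)$. For small $\delta$ they persist as simple zeros of $\hat g_1-\hat g_2$. For large $n$ they give distinct equilibria.

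*Part 2.* Take $d=3$ and $g_i(y)=y_{i-1}-2y_{i+1}$, with indices modulo 3. The only equilibrium of this rock-paper-scissors game is the barycenter, where the eigenvalues of the replicator dynamic have real part $1/6$. For small $\delta$, all equilibria of $\hat g$ are near the barycenter, by compactness. It follows from $C^1$ closeness that $\hat g$ has a unique equilibrium $\hat y$, which is interior and nondegenerate, with eigenvalues of positive real part.

We first prove uniqueness in the contest. Every equilibrium is balanced by Lemma B3, and has $|x|<R$ by Lemma B4. Let $(y,x)$ be a limit point of equilibria as $n\to\infty$. By (B2), $q_{hj}(y,x)\ell(x_k)\le1$, with equality if $x_k>0$. If $x$ agrees with $\zeta(y)$ on the layers before $j$, then $q_{hj}>1$, which forces $x_k=\zeta_k(y)$ in layer $j$. Hence $x=\zeta(y)$. By (B3), $y$ is an equilibrium of $\hat g$, so $y=\hat y$. For large $n$, every equilibrium is therefore interior and is a zero of $\mathcal E_n$ near $(\hat y,\zeta(\hat y))$. There is exactly one such zero, which we call $p^*$.

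Next we show that $p^*$ is linearly unstable. The balanced states are invariant under the replicator dynamic of the contest. In the coordinates $\log(y_i/y_d)$ and $\log x_k$, that dynamic is given by $\mathcal E_n$ with its first block multiplied by $\nu$. Take all Jacobians in these coordinates, and let $D^n_{ab}$ be the blocks for $\mathcal E_n$ at $p^*$. The number $\nu z$ is an eigenvalue of the linearized dynamic if
$$\det\begin{pmatrix}D^n_{11}-zI&D^n_{12}\\ D^n_{21}&D^n_{22}-\nu zI\end{pmatrix}=0 .$$
As $n\to\infty$, this determinant converges locally uniformly in $z\in\mathbb C$ to
$$\det D_{22}\cdot\det\bigl(D_{11}-D_{12}D_{22}^{-1}D_{21}-zI\bigr).$$
The roots of the limit are the eigenvalues of the replicator dynamic for $\hat g$ at $\hat y$. By Hurwitz's theorem, $p^*$ has an eigenvalue with positive real part for large $n$. Fix such an $n$.

Finally, we apply Theorem 1 of Pemantle (1990) in the following form. Let
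$$p^{m+1}=p^m+a_m\bigl(W(p^m)+\varpi_m\bigr),$$
where $W$ is a smooth vector field tangent to $\Delta$, the steps $a_m$ are deterministic and of exact order $1/m$, and the $\varpi_m$ are bounded martingale differences. Let $p^*$ be an interior zero of $W$ at which the Jacobian has an eigenvalue with positive real part. Suppose that, when $p^m$ is near $p^*$, the conditional mean of $(\varpi_m\cdot v)^+$ is bounded below by a positive constant for all unit tangent vectors $v$. Then $\Pr(p^m\to p^*)=0$.

Observe GCI only in the periods with a winner. It has this form, with $a_m=1/(|A(1)|+m)$ and $W_k=p_k(u_k-\bar u)/\bar u$. At $p^*$, the Jacobian of $W$ is a positive multiple of the replicator Jacobian. The noise is the centered indicator vector of the winning action. Near $p^*$ every action wins with probability bounded away from zero, so the noise condition holds. Hence $p(t)$ almost surely does not converge to $p^*$. By Proposition 1, it almost surely converges to no other point either. ■
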